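# A percolation threshold for the worst-case conditioning of Huber impulse noise restoration and for the LS-RMIL projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia, Ma and Li restore images by applying an LS-RMIL-type conjugate gradient projection (ILR) algorithm to the gradient of a Huber functional, at noise levels of 30% and 70%. This paper shows that the worst case of this problem has a phase transition between these two levels. Each pixel of an $n\times n$ image is defective independently with probability $p$, and the gray range exceeds twice the Huber parameter. We take the worst case over all images and over all noise candidate sets contained in the defective set. With high probability, the error bound constant then has order $\log^2 n$ below the site percolation threshold $p_c$ and order $n^4$ above it. For a fixed accuracy and the worst starting point, the ILR algorithm needs $O(n\log n)$ iterations below $p_c$ and $\Omega(n^4)$ above it. If the gray range is less than twice the Huber parameter, the constant is polylogarithmic for every $p<1$. If the candidate set must equal the defective set, we prove an $\Omega(n^2)$ lower bound for $p$ close to one and a sufficiently large gray range.

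**Keywords:** conjugate gradient projection method; impulse noise image restoration; Huber function; error bound; percolation

**Mathematics Subject Classification:** 65K05, 90C25, 60K35, 94A08

## 1. Introduction

Impulse noise removal is a standard source of large monotone systems. In the two-phase scheme of Chan et al. [2], a detector first selects a set of noise candidates. Their values are then recomputed by minimizing an edge-preserving functional $f$. For the smooth functional studied by Cai et al. [3], the second phase takes the form

$$\theta(x)=0,\qquad x\in\Theta, \tag{1.1}$$

where $\theta=\nabla f$ and $\Theta$ is a box of gray values.

Xia et al. [1] solved this system, with the Huber potential, by their ILR algorithm. They reported higher costs at 70% noise than at 30%. These levels lie on opposite sides of the critical probability $p_c\approx0.593$ of site percolation on $\mathbb Z^2$, for which $0.556<p_c<0.68$ is proved [7, 8]. We therefore ask: does the problem become harder gradually, or does it change character when the noise percolates?

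Several earlier results bear on this question. Cai et al. [3] showed that $f$ inherits strong convexity from its potential, but the Huber function is not strongly convex. Chan and Chen [4] developed a multilevel solver for the second phase. Li [5] proved error bounds for convex piecewise quadratic programs, which do not describe how the constant depends on the noise. For a quadratic potential, the constant is governed by a Dirichlet eigenvalue among random obstacles. The classical theory of such eigenvalues [6] points to logarithmic growth at every density, with no role for $p_c$. To our knowledge, no percolation threshold has been established for the conditioning of this model.

We show that the Huber potential has one. A clean pixel pulls on a distant gray value with a constant force, so opposite pulls can cancel exactly and leave a long chain of candidates unsupported. For a gray range $[0,R]$ and Huber parameter $\alpha<R/2$, the worst-case error bound constant jumps at $p_c$ from order $\log^2n$ to order $n^4$ (Theorem 1). The worst-case iteration count jumps as well (Theorem 2). Here the image and the candidate set may depend on the random defective set, and the candidate set is any subset of it. Theorem 3 shows that polynomial ill-conditioning persists under exact detection when $p$ is close to one and $R/\alpha$ is large.

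Our upper bound combines the level-set decomposition familiar from total variation [9] with an integrality argument in the spirit of proximity theorems [10]. Chains are the classical source of first-order lower bounds [12, 13], and long paths in random lattices were studied by Grimmett [11]. The additional step here is to show that any induced path crossing the image, however it winds, can be made into such a chain.

Throughout, $\|\cdot\|$ is the Euclidean norm, and "whp" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line. They may depend on $p,\alpha,R$, the accuracy and the algorithmic parameters, but not on $n$.

## 2. Model and algorithm

### 2.1. Restoration model and its properties

Let $\mathcal M=\{1,\dots,n\}^2$ be the four-neighbor grid and let $\mathcal N\subsetneq\mathcal M$ be the candidate set. Its connected components are called *clusters*. Let $g\in[0,R]^{\mathcal M\setminus\mathcal N}$ be the retained gray values. Every $x\in\mathbb R^{\mathcal N}$ is extended to $\mathcal M$ by $g$. Define

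$$\varphi(t)=\begin{cases}t^2/(2\alpha),&|t|\le\alpha,\\ |t|-\alpha/2,&|t|>\alpha,\end{cases}\qquad \psi=\varphi',$$

and

$$f(x)=2\sum_{vw}\varphi(x_v-x_w),\qquad \theta_v(x)=2\sum_{w\sim v}\psi(x_v-x_w)\quad(v\in\mathcal N).$$

The first sum runs over the edges with at least one end in $\mathcal N$. This is the functional of [3] used in [1, Section 5]. (The sum $\Phi^2$ there should range over the neighbors in $\mathcal N$.)

The map $\theta$ is monotone and Lipschitz with constant $L=16/\alpha$. The set $\Theta_*$ of minimizers of $f$ is nonempty, compact and convex. It lies in $\Theta=[0,R]^{\mathcal N}$, because truncating a point outside $\Theta$ strictly decreases $f$.

Write $f_*=\min f$. For $x^*\in\Theta_*$ and $u=x-x^*$, the equation $\theta(x^*)=0$ gives

$$f(x)-f_*=2\sum_{vw}B_{vw}(u_v-u_w), \tag{2.1}$$

where

$$B_{vw}(t)=\varphi(x_v^*-x_w^*+t)-\varphi(x_v^*-x_w^*)-t\,\psi(x_v^*-x_w^*).$$

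Each $B_{vw}$ is convex and nonnegative, and vanishes at zero.

We measure conditioning by the error bound constant

$$\kappa(\mathcal N,g)=\sup_{x\in\Theta\setminus\Theta_*}\frac{\operatorname{dist}(x,\Theta_*)}{\|\theta(x)\|}.$$

By convexity,

$$f(x)-f_*\le\|\theta(x)\|\operatorname{dist}(x,\Theta_*). \tag{2.2}$$

The first lemma bounds $\kappa$ uniformly over all images.

**Lemma 1.** *Suppose that every cluster has at most $m$ pixels. Let $x\in\mathbb R^{\mathcal N}$, let $x^*$ be its nearest point in $\Theta_*$, and suppose that $\|x-x^*\|_\infty\le R'$. Then*

$$\|x-x^*\|^2\le m\max\{\alpha m,R'\}\,(f(x)-f_*). \tag{2.3}$$

*In particular, $\kappa(\mathcal N,g)\le m\max\{\alpha m,R\}$.*

*Proof.* Put $u=x-x^*$ and fix a cluster $A$. The values of $u$ on $A$, together with $0$, delimit at most $m$ consecutive gaps, of lengths $\delta_j$. Orient each edge $vw$ meeting $A$ so that $u_v\ge u_w$. Let $E_j$ be the set of these edges for which $[u_w,u_v]$ contains gap $j$.

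A convex function vanishing at zero is superadditive on $[0,\infty)$. Hence the contribution of $A$ to (2.1) is at least $2\sum_jH_j(\delta_j)$, where $H_j=\sum_{vw\in E_j}B_{vw}$.

We claim that $H_j\ge\varphi$ on $[0,\infty)$. Suppose that gap $j$ lies above zero, the other case being symmetric. Let $S$ be the set of pixels of $A$ whose values lie above the gap. Then $E_j$ is exactly the set of edges leaving $S$. Summing $\theta_v(x^*)=0$ over $S$ gives $\sum_{E_j}\psi(x_v^*-x_w^*)=0$. Therefore

$$2H_j(t)=f(x^*+t\mathbf 1_S)-f_*,\qquad H_j'(t)=\sum_{vw\in E_j}\psi(x_v^*-x_w^*+t).$$

If $H_j$ vanished at a positive number, then $x^*+t\mathbf 1_S$ would be a solution closer to $x$ for small $t>0$. Thus $H_j'>0$ on $(0,\infty)$.

Wherever $0<H_j'(t)<1$, the last sum is not an integer, so one of its terms lies strictly between $-1$ and $1$. There $H_j'$ increases at rate at least $1/\alpha$. It follows that $H_j'(t)\ge\min\{t/\alpha,1\}=\psi(t)$, which proves the claim.

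Let $U=\max_A|u|$, so that $U\le\sum_j\delta_j$. Jensen's inequality gives

$$2\sum_j\varphi(\delta_j)\ge2m\,\varphi(U/m)\ge\min\Big\{\frac{U^2}{\alpha m},U\Big\}\ge\frac{\sum_{v\in A}u_v^2}{m\max\{\alpha m,R'\}}.$$

Summing over the clusters proves (2.3). The last assertion follows from (2.2). □

To show that the order $m^2$ is attained, we use the following paths. A *wire* is an induced path $W=(v_1,\dots,v_m)$ from the first column to the last column that meets these columns only at its ends and avoids the first and last rows. Thus $m\ge n$, and each pixel of $W$ has exactly two neighbors off $W$.

A wire $W\subseteq\mathcal N$ *floats with margin* $h>0$ if some $x^*\in\Theta_*$ has these two properties:

- $x^*=R/2$ on $W$;
- each pixel of $W$ has one off-wire neighbor with value at least $R/2+\alpha+h$, and one with value at most $R/2-\alpha-h$.

**Lemma 2.** *Let $W$ float with margin $h$, and let $m\ge\pi h/\alpha$. Put $\phi_{v_j}=\cos(\pi(j-\frac12)/m)$ and $\phi=0$ off $W$. Then every solution is constant on $W$, and for $|\xi|\le h$,*

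$$\theta(x^*+\xi\phi)=\lambda\xi\phi,\qquad \operatorname{dist}(x^*+\xi\phi,\Theta_*)=|\xi|\sqrt{m/2}, \tag{2.4}$$

*where $\lambda=\frac8\alpha\sin^2\frac{\pi}{2m}\le\frac{2\pi^2}{\alpha m^2}$. Consequently, $\kappa(\mathcal N,g)\ge\alpha m^2/(2\pi^2)$.*

*Proof.* On the edges of $W$ we have $B_{vw}=\varphi$, so (2.1) forces every solution to be constant on $W$. Since $\sum_v\phi_v=0$ and $\|\phi\|^2=m/2$, the distance formula follows.

Adding $\xi\phi$ does not change $\psi$ on any edge leaving $W$. Hence $\theta$ remains zero off $W$, and the two off-wire terms cancel at each pixel of $W$. Differences along $W$ are at most $\pi h/m\le\alpha$. On $W$, the residual is therefore $2/\alpha$ times the path Laplacian of $\xi\phi$. Finally, $\phi$ is an eigenvector of this Laplacian with eigenvalue $4\sin^2(\pi/2m)$. □

The obvious image, white above the wire and black below it, is unbalanced at every corner of the wire. Adding stripes repairs all corners at once.

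**Lemma 3.** *Let $R>2\alpha$, let $W$ be any wire, and let $\mathcal N=W$. There is an image $g$ for which $W$ floats with margin $R/2-\alpha$.*

*Proof.* Extend $W$ horizontally to infinity at both ends. The resulting simple curve has two sides. Let $\chi=1$ on one side and $\chi=-1$ on the other, and set

$$g_{(i,j)}=\tfrac R2\big(1+(-1)^i\chi(i,j)\big),$$

where $i$ is the column index.

At a pixel where the curve is straight, the two off-wire neighbors lie on opposite sides, and their columns have the same parity. At a corner, they are joined by a diagonal of a unit square that misses the curve. They then lie on the same side, and their columns have opposite parities.

In both cases one neighbor has value $R$ and the other has value $0$. Hence $x^*\equiv R/2$ is a solution with the required margin. □

### 2.2. Algorithm description

We recall the ILR algorithm [1]. Write $\theta_k=\theta(a_k)$ and $y_{k-1}=\theta_k-\theta_{k-1}$. The directions are $d_0=-\theta_0$ and

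$$d_k=-\theta_k+\left(\frac{\langle\theta_k,y_{k-1}\rangle}{c_k}-\frac{\|y_{k-1}\|^2\langle\theta_k,d_{k-1}\rangle}{c_k^2}\right)d_{k-1}+\frac{\nu_k\langle\theta_k,d_{k-1}\rangle}{c_k}\,y_{k-1},$$

where

$$c_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\,-\langle\theta_{k-1},d_{k-1}\rangle,\,\|d_{k-1}\|^2\},$$

with $\mu>0$ and $0\le\nu_k\le\tilde\nu<1$. By [1, Lemmas 1 and 2], there are constants $M,N>0$, depending only on $\mu$ and $\tilde\nu$, such that

$$\langle\theta_k,d_k\rangle\le-M\|\theta_k\|^2,\qquad M\|\theta_k\|\le\|d_k\|\le N\|\theta_k\|. \tag{2.5}$$

Fix $\eta,\sigma>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. The step $t_k$ is the largest of $\eta,\eta\rho,\eta\rho^2,\dots$ for which $z_k=a_k+t_kd_k$ satisfies

$$-\langle\theta(z_k),d_k\rangle\ge\sigma t_k\|\theta(z_k)\|\|d_k\|^2. \tag{2.6}$$

The next iterate is

$$a_{k+1}=P_\Theta\left[a_k-\gamma\frac{\langle\theta(z_k),a_k-z_k\rangle}{\|\theta(z_k)\|^2}\,\theta(z_k)\right]. \tag{2.7}$$

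We count the iterations needed to approach $\Theta_*$, so we omit the residual tolerance and stop only at an exact solution. If $\theta(z_k)=0$, we set $a_{k+1}=z_k$.

## 3. Properties analysis

We now make the noise random.

**Assumption B:**

- (B1) Each pixel belongs to the defective set $\mathcal D$ independently with probability $p\in(0,1)$. The other pixels are *clean*.
- (B2) The detector raises no false alarms, that is, $\mathcal N\subseteq\mathcal D$.

Assumption (B2) describes a sensor whose defective pixels may or may not misfire in a given frame. Whp $\mathcal D\ne\mathcal M$, and we then define

$$\kappa(\mathcal D)=\sup_{\mathcal N\subseteq\mathcal D,\ g}\kappa(\mathcal N,g),\qquad \kappa^{\rm ex}(\mathcal D)=\sup_g\kappa(\mathcal D,g).$$

The second quantity corresponds to exact detection. We use two facts about site percolation on $\mathbb Z^2$.

- (P1) If $p<p_c$, the cluster of a given site has at least $m$ sites with probability at most $Ce^{-cm}$ [14].
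- (P2) If $p>p_c$, an $r\times s$ rectangle contains at least $cs$ vertex-disjoint paths in $\mathcal D$ joining its two sides of length $s$, with probability at least $1-Cre^{-cs}$ ([15, Theorem 11.1]; see also [16, Theorem 2.2]).

The next lemma supplies wires that occupy a positive fraction of the image.

**Lemma 4.** *If $p>p_c$, then whp $\mathcal D$ contains a wire with at least $cn^2$ pixels.*

*Proof.* Delete the first and last rows and work in the remaining rectangle. By (P2), whp there are disjoint top-to-bottom paths $V_1,\dots,V_{2K-1}$ in $\mathcal D$ that avoid the extreme columns, with $K\ge cn$. Number them from left to right, and let $V_0$ and $V_{2K}$ be the extreme columns. By planarity, every path from $V_i$ to $V_l$ meets $V_j$ whenever $i<j<l$.

Again by (P2), whp there are left-to-right paths in $\mathcal D$ in both the top third and the bottom third of the rectangle. For $1\le i\le K$, let $J_i$ be a minimal subpath joining $V_{2i-2}$ to $V_{2i}$, taken from the top path for odd $i$ and from the bottom path for even $i$. By minimality, $J_i$ meets no $V_j$ with $j<2i-2$ or $j>2i$.

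The set

$$U=J_1\cup\dots\cup J_K\cup V_2\cup V_4\cup\dots\cup V_{2K-2}\subseteq\mathcal D$$

is connected, and $U\cap V_{2i-1}\subseteq J_i$. A shortest path from $V_0$ to $V_{2K}$ in the subgraph induced by $U$ is a wire. Its first visits to $V_1,V_3,\dots,V_{2K-1}$ occur in this order and alternate between the top and bottom thirds. For large $n$, it therefore has at least $(K-1)n/4$ pixels. □

The following lemma shows that the factor 2 in the condition $R>2\alpha$ cannot be lowered.

**Lemma 5.** *If $R<2\alpha$ and $p<1$, then whp $\kappa(\mathcal D)\le C\log^6n$.*

*Proof.* By a union bound, whp every pixel is within graph distance $s=\lceil C\sqrt{\log n}\,\rceil$ of a clean pixel. Fix $\mathcal N\subseteq\mathcal D$, $g$ and $x^*\in\Theta_*$. Put $\bar x=x^*-R/2$ and $\beta=(\alpha-R/2)/2>0$.

Call an edge $vw$ *stiff* if $|\bar x_v-\bar x_w|\le\alpha-\beta=R/2+\beta$. If $vw$ is not stiff, then $|\bar x_v|>\beta$, and $\bar x_v$ has the sign of $\bar x_v-\bar x_w$. Since $\alpha-\beta\ge\alpha/2$, this gives

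$$\bar x_v\,\psi(\bar x_v-\bar x_w)\ge\beta/2. \tag{3.1}$$

Fix a pixel of $\mathcal N$, and let $A_j$ be the set of pixels reachable from it by at most $j$ stiff edges. Suppose that $A_J\subseteq\mathcal N$. For $j<J$, the equation $\theta(x^*)=0$ gives

$$\sum_{v\in A_j}\sum_{w\sim v}\bar x_v\,\psi(\bar x_v-\bar x_w)=0.$$

The two terms of a stiff edge inside $A_j$ have a nonnegative sum. At most $4|A_{j+1}\setminus A_j|$ stiff edges leave $A_j$, and each contributes at least $-R/2$. By (3.1), the number $F_j$ of non-stiff pairs $(v,w)$ with $v\in A_j$ satisfies

$$F_j\le C\,(|A_{j+1}|-|A_j|).$$

Now let $s\le j<J$. From each pixel of $A_{j-s}$, follow a path of length at most $s$ to a clean pixel. Since $A_j\subseteq\mathcal N$, this path contains a non-stiff edge, and the first such edge starts in $A_j$. Hence $|A_{j-s}|\le(2s+1)^2F_j$, and so

$$|A_{j+1}|-|A_j|\ge c\,s^{-2}|A_{j-s}|.$$

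Thus $|A_j|$ doubles every $Cs^2$ steps. Since $|A_J|\le n^2$, we get $J\le C\log^2n$. Every pixel of $\mathcal N$ is therefore joined to $\mathcal M\setminus\mathcal N$ by a stiff path of length at most $J_0=\lceil C\log^2n\rceil$. We stop each such path at its first pixel outside $\mathcal N$.

On a stiff edge, $B_{vw}(t)\ge\min\{t^2,\beta^2\}/(2\alpha)\ge ct^2$ for $|t|\le2R$. For $x\in\Theta$, apply the Cauchy–Schwarz inequality to $x-x^*$ along each path. Each edge is used by at most $CJ_0^2$ paths, so (2.1) gives

$$\|x-x^*\|^2\le CJ_0^3\,(f(x)-f_*).$$

Together with (2.2), this proves the lemma. □

**Theorem 1.** *Under Assumption B, the following hold whp.*

1. *If $p<p_c$ and $R>2\alpha$, then $c\log^2n\le\kappa^{\rm ex}(\mathcal D)\le\kappa(\mathcal D)\le C\log^2n$.*
2. *If $p>p_c$ and $R>2\alpha$, then $cn^4\le\kappa(\mathcal D)\le Cn^4$.*
3. *If $R<2\alpha$, then $\kappa(\mathcal D)\le C\log^6n$, whatever the value of $p\in(0,1)$.*

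*Proof.* Part 3 is Lemma 5. In part 2, the upper bound is Lemma 1 with $m=n^2$, and the lower bound follows from Lemmas 2–4.

If $p<p_c$, then (P1) shows that whp every cluster of $\mathcal D$ has at most $C\log n$ pixels. Lemma 1 gives the upper bound in part 1.

For the lower bound, take $m=\lfloor c\log n\rfloor$ with $p^m(1-p)^{2m+2}\ge1/n$. The image contains at least $cn^2/m$ disjoint windows of size $(m+2)\times3$. So whp one of them contains a horizontal run of $m$ defective pixels whose $2m+2$ neighbors are clean.

Set $g=R$ above the run, $g=0$ below it, and $g=R/2$ at its two ends. The equations on the run decouple from the others. The constant $R/2$ solves them, and near it $\theta$ is $2/\alpha$ times the Dirichlet path Laplacian of the error. This solution is therefore unique on the run. Perturbing it along the first eigenvector gives

$$\kappa^{\rm ex}(\mathcal D)\ge\frac{\alpha}{8\sin^2(\pi/(2m+2))}\ge c\log^2n.\qquad\square$$

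**Remark 1.** The transition comes from the linear pieces of the Huber function. For an even $C^2$ potential with $\varphi''>0$, such as $\sqrt{t^2+\alpha}$, every edge satisfies $B_{vw}(t)\ge ct^2$ for $|t|\le2R$. The last step in the proof of Lemma 5 then gives a polylogarithmic bound for every $p<1$.

## 4. Complexity analysis for impulse noise image restoration

### 4.1. General setups

Fix an accuracy $\varepsilon>0$. Let $T(\mathcal D)$ be the largest number of ILR iterations needed to reach $\operatorname{dist}(a_k,\Theta_*)\le\varepsilon$, over all $\mathcal N\subseteq\mathcal D$, all images $g$ and all $a_0\in\Theta$. Define $T^{\rm ex}(\mathcal D)$ in the same way with $\mathcal N=\mathcal D$.

We also consider a wider class of methods. As in [13], call a method *zero-respecting* if, in all its trial points and outputs, a pixel keeps its initial value until its component of $\theta$ has been nonzero at some evaluated point. This class contains the ILR algorithm and the usual conjugate gradient, spectral and accelerated gradient methods.

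### 4.2. Iteration bounds

We first bound the ILR iteration count in terms of the cluster size.

**Lemma 6.** *If every cluster has at most $m$ pixels, the ILR algorithm reaches accuracy $\varepsilon$ from any $a_0\in\Theta$ within $C(nm+m^5)$ iterations.*

*Proof.* Suppose that $e_k=\operatorname{dist}(a_k,\Theta_*)>\varepsilon$ and $\theta(z_k)\ne0$. Let $a_*$ be the solution nearest to $a_k$, and put

$$r=\|a_k-z_k\|,\qquad \Delta=\frac{\langle\theta(z_k),a_k-z_k\rangle}{\|\theta(z_k)\|},\qquad \Gamma=\frac{\langle\theta(z_k),z_k-a_*\rangle}{\|\theta(z_k)\|}.$$

By (2.6), $\sigma r^2\le\Delta\le r$, and hence $r\le1/\sigma$.

If $t_k=\eta$, then $r\ge\eta M\|\theta_k\|$. Otherwise the step $t_k/\rho$ was rejected. With $r'=r/\rho$, (2.5) and Lipschitz continuity then give

$$\frac MN\|\theta_k\|<Lr'+\sigma r'(\|\theta_k\|+Lr').$$

In either case $r\ge c\min\{1,\|\theta_k\|\}$. By Lemma 1,

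$$\Delta\ge c\min\{1,e_k^2/m^4\}. \tag{4.1}$$

Next we use convexity, the inequality $\|\theta(z)\|^2\le2L(f(z)-f_*)$, and (2.3) with $R'=R+1/\sigma$. They give

$$\Gamma\ge\sqrt{\frac{f(z_k)-f_*}{2L}}\ge\frac cm\operatorname{dist}(z_k,\Theta_*).$$

Either $\operatorname{dist}(z_k,\Theta_*)\ge e_k/2$, or $r\ge e_k/2$ and then $\Delta\ge\sigma\varepsilon e_k/4$. In both cases $\Delta+\Gamma\ge ce_k/m$.

Since $P_\Theta$ is nonexpansive, (2.7) yields

$$e_k^2-e_{k+1}^2\ge2\gamma\Delta(\Delta+\Gamma)-\gamma^2\Delta^2\ge\gamma(2-\gamma)\Delta(\Delta+\Gamma).$$

Combining this with (4.1), we obtain

$$e_k-e_{k+1}\ge\frac cm\min\{1,e_k^2/m^4\}.$$

As $e_0\le Rn$, at most $Cnm$ iterations have $e_k\ge m^2$. After that, $1/e_k$ increases by at least $c/m^5$ per iteration. So $Cm^5$ further iterations suffice. □

A floating wire gives a bound in the opposite direction.

**Lemma 7.** *Let a wire of $m$ pixels float with margin $h$, where $m$ is sufficiently large in terms of $h,\alpha,\varepsilon,\eta,N$. Started at $a_0=x^*+h\phi$, the ILR algorithm needs more than $\alpha m^2/(8\pi^2\eta N)$ iterations to reach accuracy $\varepsilon$.*

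*Proof.* We may assume that Lemma 2 applies and that $\eta N\lambda\le1/4$. We show by induction that $a_k=x^*+\xi_k\phi$ with $0<\xi_k\le h$.

The direction $d_k$ lies in the span of $\theta_0,\dots,\theta_k$. By (2.4) and (2.5), $d_k=-\zeta_k\theta_k$ with $0<\zeta_k\le N$. Hence $z_k=x^*+(1-t_k\zeta_k\lambda)\xi_k\phi$, and $\theta(z_k)$ is a nonzero multiple of $\phi$. The point to be projected in (2.7) is then $a_k+\gamma t_kd_k$, which lies in $\Theta$. Thus

$$(1-2\eta N\lambda)\,\xi_k\le\xi_{k+1}\le\xi_k.$$

It follows that $\xi_k\ge h/2$ for $k\le1/(4\eta N\lambda)$. For these $k$, the distance to $\Theta_*$ is at least $\frac h2\sqrt{m/2}>\varepsilon$. □

**Theorem 2.** *Let Assumption B hold, and let $0<\varepsilon<R/2-\alpha$. For any fixed admissible ILR parameters, the following hold whp.*

1. *If $p<p_c$, then $T(\mathcal D)\le Cn\log n$. Some zero-respecting method reaches accuracy $\varepsilon$ on every instance with $C\log^2n$ evaluations of $\theta$.*
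2. *If $p>p_c$, then $T(\mathcal D)\ge cn^4$. In the worst case, every zero-respecting method needs at least $cn^2$ evaluations, and some such method needs at most $Cn^2\log n$.*

*Proof.* The bounds on $T(\mathcal D)$ follow from (P1) and Lemma 6, and from Lemmas 3, 4 and 7, respectively.

For the remaining upper bounds we use the standard restart argument [18]. The accelerated projected gradient method [17] has iterates in $\Theta$ that satisfy

$$f(x_k)-f_*\le\frac{2L\operatorname{dist}(x_0,\Theta_*)^2}{(k+1)^2}.$$

By (2.3), it halves the distance to $\Theta_*$ in $Cm$ steps. With restarts it needs $Cm\log n$ steps in total. We take $m=\lceil C\log n\rceil$ in part 1 and $m=n^2$ in part 2.

For the remaining lower bound, take the instance of Lemmas 3 and 4, with $h=R/2-\alpha$ and $m\ge cn^2$. Start from $R/2+h$ on the first $\lfloor m/2\rfloor$ pixels of the wire and from $R/2-h$ on the others. The residual vanishes at a pixel as long as that pixel and its wire neighbors share one of these two values.

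By induction, only $2k$ central pixels can have changed after $k$ evaluations. For $k<\lfloor m/2\rfloor$, the two ends therefore still differ by $2h$. Every solution is constant on the wire, so the error is at least $h>\varepsilon$. □

**Remark 2.** The transition also affects the stopping test $\|\theta_k\|\le\tau$ of [1, Algorithm 1]. Let $R>2\alpha$. Below $p_c$, whp this test certifies an error of at most $C\tau\log^2n$. Above $p_c$, the point $x^*+h\phi$ in the instance above has residual $O(n^{-3})$. Yet it differs from every solution by at least $(R/2-\alpha)\cos(\pi/2m)$ at some pixel.

## 5. Properties analysis for exact noise detection

### 5.1. General setups

Lemma 3 uses the freedom to leave defective pixels out of $\mathcal N$. We now require $\mathcal N=\mathcal D$. The neighbors of a wire may then be unknowns themselves, and they must be held in place by sparse clean pixels. For convenience, we extend $\mathcal D$ independently to all of $\mathbb Z^2$.

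Fix an even integer $\ell$. A *square* is an $\ell\times\ell$ block of pixels. Let $e(S,S')$ count the edges of $\mathbb Z^2$ between $S$ and $S'$. A square $Q$ is *firm* if

$$e(S,Q\setminus S)\ge e(S,\mathbb Z^2\setminus Q)\qquad\text{for all }S\subseteq Q\cap\mathcal D. \tag{5.1}$$

A firm square contains a clean pixel, and it stays firm when further pixels are made clean.

**Lemma 8.** *Put $\delta=p^{\ell/2}$. A square fails to be firm with probability at most $\omega(\delta)$, where $\omega$ is a universal function with $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* Call a row or column of $Q$ *full* if it lies in $\mathcal D$. Suppose that each full line can be assigned its own perpendicular line that has a clean pixel on both sides of the crossing.

We count the difference between the two sides of (5.1) line by line. A line not contained in $S$ contributes at least zero, because each maximal interval of $S$ in it has an end facing $Q\setminus S$. A line contained in $S$ is full and contributes $-2$. Its assigned line contains an interval of $S$ with both ends facing $Q\setminus S$, and so contributes at least $2$. Thus $Q$ is firm.

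We try to assign the full rows of the upper half to columns of the left half. For $j\le\ell/2$, let $Z_j$ count the full rows among the top $j$ rows. Let $Z_j'$ count the left-half columns that have a clean pixel in the top $j$ rows and another in the lower half. If $Z_j\le Z_j'$ for all $j$, a greedy assignment from the top succeeds.

Both variables are binomial, and $Z_j$ has parameters $j$ and $\delta^2$. For $\delta\le1/16$, the concavity of $1-p^j$ in $j$ gives

$$\mathbb EZ_j'=\tfrac\ell2(1-p^j)(1-\delta)\ge j(1-\delta)^2\ge j/2.$$

We have $\mathbb P(Z_j\ge1)\le j\delta^2$ and $\mathbb P(Z_j\ge j/4)\le(2\sqrt\delta)^j$. Chernoff's bound gives $\mathbb P(Z_j'\le j/4)\le e^{-j/16}$. Hence the assignment fails with probability at most

$$\sum_{j\ge1}\min\big\{j\delta^2,\ (2\sqrt\delta)^j+e^{-j/16}\big\}.$$

This tends to zero with $\delta$ by dominated convergence. We assign the full rows of the lower half to the right half in the same way, and treat the full columns symmetrically. □

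Firm squares can replace the fixed neighbors used in Lemma 3. Call a wire $W\subseteq\mathcal D$ *anchored* if there is a family of firm squares in $\mathcal M\setminus W$, each marked positive or negative, such that:

- squares of opposite signs are disjoint;
- each pixel of $W$ has one off-wire neighbor in a positive square and the other in a negative square.

**Lemma 9.** *If $W$ is anchored and $R\ge4\alpha\ell^2$, then $W$ floats with margin $R/4$ for $\mathcal N=\mathcal D$ and a suitable image $g$.*

*Proof.* Set $g=R$ on the clean pixels of positive squares and $g=0$ on all other clean pixels. Minimize $f$ subject to $x=R/2$ on $W$. By truncation, the minimizers form a compact subset of $\Theta$. Among them, choose $x^*$ to maximize the sum over the pixels in positive squares minus the sum over the pixels in negative squares.

Let $Q$ be a positive square. The largest value of $x^*$ on $Q$ is $R$. Suppose that two consecutive values of $x^*$ on $Q$ differ by more than $\alpha$, and let $S$ be the set of pixels of $Q$ below this gap. Then $S\subseteq\mathcal D\setminus W$. Raising $x^*$ on $S$ by a small $t>0$ changes $f$ by at most

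$$2t\,\big(e(S,\mathbb Z^2\setminus Q)-e(S,Q\setminus S)\big)\le0.$$

This contradicts the choice of $x^*$.

Hence $x^*\ge R-\alpha(\ell^2-1)\ge3R/4+\alpha$ on positive squares. Symmetrically, $x^*\le R/4-\alpha$ on negative squares. The off-wire terms of $\theta(x^*)$ therefore cancel on $W$. Off $W$, the residual vanishes by minimality. So $x^*\in\Theta_*$, with margin $R/4$. □

### 5.2. A polynomial lower bound

It remains to find an anchored wire. We use three standard results.

- (P3) Under a product measure, an increasing event and a decreasing event are nonpositively correlated [19].
- (P4) A $\{0,1\}$-valued field on $\mathbb Z^2$ with a fixed finite range of dependence dominates an independent field of any prescribed density below one, provided its marginals are close enough to one [20].
- (P5) In independent oriented site percolation with steps $(1,\pm1)$ and density close to one, a given site starts an infinite path with positive probability [21].

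**Theorem 3.** *There is $p_0<1$ such that each $p\in(p_0,1)$ admits a constant $\Lambda(p)$ with the following property. If (B1) holds and $R\ge\Lambda(p)\alpha$, then for any fixed accuracy and ILR parameters, whp*

$$\kappa^{\rm ex}(\mathcal D)\ge cn^2,\qquad T^{\rm ex}(\mathcal D)\ge cn^2.$$

*Proof.* Every wire has at least $n$ pixels. By Lemmas 2, 7 and 9, it suffices to choose $\ell=\ell(p)$ so that whp an anchored wire exists. We then put $\Lambda(p)=4\ell^2$.

*Step 1: candidate wires.* Let $b\le\ell$ be a positive integer. For large $n$, choose columns $1=X_0<\dots<X_K=n$ whose gaps equal $40\ell$ or $40\ell+1$. Put $Y_j=10\ell j$. The horizontal and vertical *bands* with index $(k,j)$ consist, respectively, of the segments

$$[X_k,X_{k+1}+b]\times\{Y_j+i\}\qquad\text{and}\qquad\{X_k+i\}\times[Y_j,Y_{j+1}+b],\qquad 0\le i<b.$$

The *track* of a band is its first segment contained in $\mathcal D$, if there is one.

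Consider a sequence $j_0,\dots,j_{K-1}$ with $|j_{k+1}-j_k|=1$, and suppose that the tracks named below exist. Starting in column $1$, follow the horizontal track $(k,j_k)$ to the vertical track $(k+1,\min\{j_k,j_{k+1}\})$. Follow that track to the next horizontal track, and continue until column $n$. If this path stays away from the first and last rows, it is a wire. Its horizontal runs have lengths between $39\ell$ and $42\ell$, and its vertical runs have lengths between $9\ell$ and $11\ell$.

*Step 2: signed squares.* On each side of each run, take the rectangle of thickness $\ell$ that lies along the non-corner pixels of the run. By a fixed rule, cover it with squares contained in it. At most 42 squares are needed for a horizontal run and at most 11 for a vertical run. Mark them positive above the wire and negative below it.

At each corner, translate and reflect the coordinates so that the two runs follow the positive axes. Add the squares

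$$[-\ell,-1]\times[0,\ell-1]\qquad\text{and}\qquad[1-\ell,0]\times[-\ell,-1].$$

They contain the two off-wire neighbors of the corner and lie on the same side of the wire. Give the first square the sign of that side and the second the reversed sign.

No square meets the wire. The coordinates show that a reversed square is disjoint from its companion and from the rectangles along the two adjacent runs. It also misses all remaining squares, because the other runs and corners are at distance at least $9\ell$ from its corner. Unreversed squares of opposite signs lie on opposite sides of the wire. Hence the wire is anchored if all these squares are firm and lie in $\mathcal M$.

*Step 3: good sites.* Given $j_k=j$, there are at most four choices of $(j_{k-1},j_{k+1})$. For each choice, consider the squares that belong to horizontal run $k$, to the following vertical run, and to the two corners of that vertical run. There are at most 110 of them, and their positions are determined by at most four tracks.

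Call $(k,j)$ *good* if, for every choice, these tracks exist and these squares are firm. Sites with $k\notin[0,K-1]$ are declared good. The range of dependence of this field is bounded by an absolute constant.

A segment has at most $42\ell$ pixels. So a band has no track with probability at most $(1-\delta^{84})^b$.

Now fix one choice and condition on the positions of its tracks, whose union we call $G$. The conditioning event says that $G\subseteq\mathcal D$ and that each earlier segment of these bands contains a clean pixel. The second condition is increasing in the clean set, while failure of firmness is decreasing. Each of the squares $Q$ can meet a track only within $b$ pixels of the track's ends, so $|Q\cap G|\le8b$. By (P3), applied to the pixels outside $G$, and by Lemma 8,

$$\mathbb P(Q\text{ not firm}\mid\text{tracks})\le\mathbb P(Q\text{ not firm}\mid G\subseteq\mathcal D)\le p^{-8b}\omega(\delta).$$

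Consequently,

$$\mathbb P\big((k,j)\text{ not good}\big)\le16(1-\delta^{84})^b+440\,p^{-8b}\omega(\delta). \tag{5.2}$$

*Step 4: choice of parameters.* First choose $\delta_0\le1/16$ so that $\omega$ is small on $(0,\delta_0]$. For $p\ge1/2$, choose an even $\ell=\ell(p)$ with $\delta_0/2\le p^{\ell/2}\le\delta_0$. Next choose $b$, independently of $p$, so that $(1-(\delta_0/2)^{84})^b$ is small. Finally, take $p_0$ so close to one that $p^{8b}\ge1/2$ and $\ell\ge b$ for all $p>p_0$.

In this way (5.2) can be made as small as we wish. By (P4), the good sites dominate an independent field to which (P5) applies. That field is ergodic under vertical shifts. Hence whp some site $(0,j_0)$ with $3n/8\le Y_{j_0}\le5n/8$ starts an infinite oriented path of good sites.

During the first $K$ steps, the height changes by at most $10\ell K\le n/4$. For large $n$, the corresponding wire and all its squares therefore lie inside the image, and the wire is anchored. □

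## 6. Conclusions

The noise levels 30% and 70% tested in [1] belong to different phases of the Huber restoration problem. For $R>2\alpha$ and a detector without false alarms, the worst-case error bound constant passes from order $\log^2n$ to order $n^4$ exactly at the site percolation threshold. At the same point, the worst-case ILR iteration count passes from $O(n\log n)$ to $\Omega(n^4)$, and the best zero-respecting complexity passes from polylogarithmic to $n^{2+o(1)}$. For $R<2\alpha$, the error bound constant is polylogarithmic at every noise level.

The lower bounds use images and starting points adapted to the defective set, so they do not predict running times on typical photographs. Under exact detection, our polynomial lower bound requires $p$ very close to one and a large ratio $R/\alpha$, and we do not claim that the threshold is then $p_c$. Locating that threshold, and treating the borderline cases $p=p_c$ and $R=2\alpha$, remain open.
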